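\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the number of guesses needed to comply with Demographic Parity without Disparate Treatment in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

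\begin{document}
\maketitle

\begin{abstract}
Consider a regression problem with features $\bsX$, a sensitive attribute $S$ taking $K$ values, and Bayes prediction $f^*$. For $K=2$, Chzhen and Schreuder obtain Demographic Parity without access to $S$ by guessing the group and applying to $f^*$ an increasing map which depends on the guess. We determine how far this scheme extends. An \emph{$M$-guess rule} splits the feature space into $M$ classes and is a strictly increasing function of $f^*$ on each of them. We prove that the least number $M^*(K)$ of guesses which always allows exact Demographic Parity satisfies
\begin{align*}
M^*(3)=4\enspace,\qquad\qquad K+1\leq M^*(K)\leq CK\log K\quad\text{for all }K\geq3\enspace.
\end{align*}
Thus one guess per group fails from three groups on, whereas the $2^{K-1}$ guesses obtained by iterating the two-group rule are far too many. We also show that the worst-case risk lost by using only $M$ guesses is of order $(K/M)^2$, up to a factor $\log^2K$. The rules attaining this bound preserve Equality of Group-Wise Risks.
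\end{abstract}

\section{Introduction}
\label{sec:intro}

Demographic Parity requires predictions to have the same law in all sensitive groups \citep{calders2009,agarwal2019}. When the sensitive attribute may be used, the best regression function under this constraint passes the Bayes prediction through one increasing map per group \citep{legouic2020,chzhen2020fair}. In particular, two members of the same group are never swapped. This guarantee disappears once Disparate Treatment is forbidden. \citet{lipton2018} observed within-group reordering in classification. In regression, \citet[Proposition~1]{divol2024} proved that no fair prediction preserves the order if the groups fully overlap and the Bayes prediction is unfair.

For two groups, the construction of \citet{chzhen2020example} keeps much of the original structure. It guesses the group from the Jordan decomposition of the difference of the two feature laws, and then uses one increasing map per guess. One of the resulting rules also equalizes the group-wise risks. Later work has moved away from rules of this form. Still for two groups, \citet{divol2024} characterized the risk-optimal prediction, which depends on a real-valued posterior rather than on a guess. \citet{generali2026} extended this characterization to relaxed constraints, and report that plugging an estimated attribute into the aware rule generally fails. For any number of groups, \citet{chzhen2024} obtain approximate parity with randomized predictions on a grid. We know of no result saying how many guesses exact parity requires beyond two groups, or how much accuracy a limited number of guesses costs.

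This note answers both questions up to logarithmic factors. First, for every $K\geq3$ we exhibit $K$ groups for which \emph{every} fair prediction, randomized or not, reverses the ranking of some $K+1$ individuals. No rule with one guess per group can then be fair, however the guess is made. Second, we show that $O(K\log K)$ guesses always suffice. The main tool, perhaps unexpected here, is the monotone expander of \citet{bourgain2013}. Third, we show that the price of using $M$ guesses lies between constant multiples of $(K/M)^2$ and $(K\log K/M)^2$.

\paragraph{Organization} Section~\ref{sec:setup} defines the rules under study and Section~\ref{sec:main} states the results. Section~\ref{sec:discussion} comments on them and lists what remains open. The longer proofs are collected in Section~\ref{sec:proofs}.

\paragraph{Notation} We write $[n]=\{1,\ldots,n\}$ and $a_\pm=\max(\pm a,0)$. The Lebesgue measure of $A\subset\bbR$ is $|A|$. For sets of reals, $A<B$ means that every point of $A$ precedes every point of $B$. A step function is constant on each of finitely many intervals. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

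\section{Setup and general goal}
\label{sec:setup}

The triplet $(\bsX,S,Y)$ takes values in $\bbR^p\times[K]\times\bbR$, where $K\geq2$ and $p_s=\Prob(S=s)>0$. Let $\mu_{\bsX}$ be the law of $\bsX$, let $\mu_{\bsX|s}$ be its law in group $s$, and put $\pi_s=d\mu_{\bsX|s}/d\mu_{\bsX}$. The Bayes prediction is $f^*(\bsx)=\Exp[Y\mid\bsX=\bsx]$. All our predictions are Borel functions of $\bsx$ alone, so none of them produces Disparate Treatment. We write $\Exp_s$ for the expectation given $S=s$, and
\begin{align*}
\risk_s(f)=\Exp_s\big(f^*(\bsX)-f(\bsX)\big)^2\enspace,\qquad \risk(f)=\sum_{s}p_s\risk_s(f)\enspace.
\end{align*}
The following assumption is in force throughout.

\begin{assumption}
\label{ass}
The law of $f^*(\bsX)$ has no atoms and has a finite second moment.
\end{assumption}

\begin{definition}[Fairness]
A prediction $f$ satisfies \emph{Demographic Parity} (DP) if the law of $f(\bsX)$ given $S=s$ does not depend on $s$. It satisfies \emph{Equality of Group-Wise Risks} (EGWR) if $\risk_s(f)$ does not depend on $s$.
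\end{definition}

\begin{definition}[Guessing rules]
A prediction $f$ is an \emph{$M$-guess rule} if, up to a $\mu_{\bsX}$-null set, $\bbR^p$ can be partitioned into Borel classes $\cX_1,\ldots,\cX_M$ such that
\begin{align*}
f(\bsx)=T_m\circ f^*(\bsx)\qquad\text{for }\bsx\in\cX_m\enspace,
\end{align*}
where each $T_m$ is a strictly increasing function on a Borel subset of $\bbR$.
\end{definition}

Individuals who receive the same guess are thus ranked exactly as $f^*$ ranks them. Strictness is the order-preservation requirement of \citet{divol2024}; without it, constants would qualify. The classes may depend on the whole distribution in any way. We call a prediction, or a guessing rule, \emph{randomized} if it takes as an additional feature a noise variable independent of $(\bsX,S,Y)$.

\begin{example}[Known groups]
If $S$ is a coordinate of $\bsX$, the optimal fair prediction of \citet{legouic2020} and \citet{chzhen2020fair} is a $K$-guess rule. Its classes are the groups.
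\end{example}

\begin{example}[Two groups]
For strictly increasing $Q$, the rule $f_Q$ of \citet{chzhen2020example} has the classes $\{\pi_1>\pi_2\}$, $\{\pi_1<\pi_2\}$ and $\{\pi_1=\pi_2\}$. Lemma~\ref{lem:iterate} below shows that two classes are enough. One class is not: a $1$-guess rule is an injective function of $f^*$, so it satisfies DP only if $f^*$ does.
\end{example}

Let $M^*(K)$ be the least $M$ such that every distribution with $K$ groups, in any dimension $p$, admits an $M$-guess rule satisfying DP. Both examples suggest that one guess per group should do. This leads to the following problem.
\begin{align*}
&\textbf{Main question: }&&\text{1) How large is $M^*(K)$?}\\
& &&\text{2) How close to the best fair risk can an $M$-guess rule come?}
\end{align*}

\section{Description of the rules and of their limits}
\label{sec:main}

\paragraph{Balancing} It is convenient to work with a more general problem. Let $U$ be a real random variable with non-atomic law and let $V$ be an integrable random vector in $\bbR^d$. We say that a Borel map $T$ \emph{balances $V$ with $M$ pieces} if $\Exp[V\mid T(U)]=\Exp V$ and $T$ is strictly increasing on each of $M$ Borel sets whose union contains $U$ almost surely.

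In this case $T(U)$ has no atoms. The distribution function of a non-atomic law is strictly increasing outside a set which is null for that law. Composing with such functions, we may always assume that $U$ is uniform on $[0,1]$, and we may always arrange that $T(U)$ is uniform on $[0,1]$. For uniform $U$, put $v(u)=\Exp[V\mid U=u]-\Exp V$. Then $\int_0^1v=0$, and the balancing condition reads
\begin{align}
\label{eq:balance}
\int_{\{T\leq t\}}v(u)\,du=0\qquad\text{for all }t\in\bbR\enspace.
\end{align}

\begin{lemma}
\label{lem:dp}
A prediction $f$ satisfies DP iff $\Exp[\pi_s(\bsX)\mid f(\bsX)]=1$ for all $s$. In particular, suppose that $T$ balances $(\pi_s(\bsX))_{s<K}$ with $M$ pieces, for $U=f^*(\bsX)$. Then for every strictly increasing $Q$, the prediction $Q\circ T\circ f^*$ is an $M$-guess rule satisfying DP.
\end{lemma}
\begin{proof}
The conditional expectation is the density of the law of $f(\bsX)$ in group $s$ with respect to its overall law. The condition for $s=K$ follows from the others because $\sum_sp_s\pi_s=1$.
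\end{proof}

The next lemma is the quantile matching of \citet{chzhen2020example}, applied to one coordinate at a time.

\begin{lemma}
\label{lem:iterate}
Every $V$ in $\bbR^d$ can be balanced with $2^d$ pieces.
\end{lemma}
\begin{proof}
Let $d=1$. Put $F_\pm(u)=\int_0^uv_\pm$ and $F_+^{-1}(y)=\min\{u\in[0,1]:F_+(u)\geq y\}$. Define $T(u)=u$ on $\{v\geq0\}$ and $T=F_+^{-1}\circ F_-$ on $\{v<0\}$. The map $F_+^{-1}$ is strictly increasing, and so is $F_-$ on $\{v<0\}$ outside a null set. For $t\in[0,1]$, the integral in~\eqref{eq:balance} equals $F_+(t)-\int_{\{F_-\leq F_+(t)\}}v_-=0$.

For $d>1$, let $T'$ balance the first $d-1$ coordinates. Let $T''$ balance the last coordinate, with $T'(U)$ in place of $U$. By the tower property, $T''\circ T'$ balances $V$. It has at most $2\cdot2^{d-1}$ pieces.
\end{proof}

\paragraph{One guess per group is not enough} For three groups, the two lemmas give four guesses. The following distribution shows that the fourth cannot be dropped.

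\begin{example}
\label{ex:pentagon}
Let $K\geq3$, $\alpha\in(0,1/4]$, $p=1$ and $f^*(x)=x$. For $i\in[K+2]$, let the density of $X$ in group $s$ be equal to $(1+\alpha w_s(i))/(K+2)$ on $I_i=[i-1,i)$, where
\begin{gather*}
w_1=(1,-2,2,-2,1,0,\ldots,0)\enspace,\qquad w_2=(2,1,0,-1,-2,0,\ldots,0)\enspace,\qquad w_K=0\enspace,\\
w_s(i)=\ind\{i=s+3\}-\tfrac15\ind\{i\leq5\}\qquad\text{for }3\leq s\leq K-1\enspace.
\end{gather*}
For $K=3$ and $\alpha=1/4$, the groups are three histograms on five bins, with heights proportional to
\begin{align*}
(5,2,6,2,5)\enspace,\qquad(6,5,4,3,2)\enspace,\qquad(4,4,4,4,4)\enspace.
\end{align*}
\end{example}

\begin{proposition}
\label{prop:reversal}
Consider the distribution of Example~\ref{ex:pentagon}.
\begin{enumerate}
\item Let $Z$ be the output of any, possibly randomized, prediction satisfying DP. Then $K+1$ independent copies of $(X,Z)$, drawn from any one group, satisfy with positive probability
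\begin{align}
\label{eq:reversal}
f^*(X_1)>\cdots>f^*(X_{K+1})\qquad\text{and}\qquad Z_1\leq\cdots\leq Z_{K+1}\enspace.
\end{align}
\item There is $\delta=\delta(K,\alpha)>0$ such that the output $Z$ of every, possibly randomized, $K$-guess rule satisfies
\begin{align*}
\max_s\,\sup_t\,\big|\Prob(Z\leq t\mid S=s)-\Prob(Z\leq t\mid S=K)\big|\geq\delta\enspace.
\end{align*}
\end{enumerate}
\end{proposition}

The groups can be arbitrarily close to each other, since $\alpha$ can be arbitrarily small. By the second part, the obstruction survives a small tolerance on DP. It also survives when the histograms are replaced by smooth positive densities which are close enough in total variation.

\paragraph{Few guesses suffice} Iteration is therefore optimal for $K=2$ and $K=3$, and one might expect $2^{K-1}$ to be the truth in general. It is not.

\begin{proposition}
\label{prop:balance}
Every $V$ in $\bbR^d$ can be balanced with at most $Cd\log(2d)$ pieces.
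\end{proposition}

To see the idea, read the value $t$ of $T$ as time. Each piece is a cursor moving to the right along $[0,1]$. At every instant, the vectors $v(u)$ under the cursors must cancel with non-negative weights, and in the end every $u$ must have been used exactly once. With about $d\log d$ randomly shifted cursors, the cancellation holds approximately. To make it exact, we let different instants exchange mass along the edges of an expander. Since the edges are given by a bounded number of \emph{increasing} maps, these exchanges multiply the number of cursors by a constant only.

Combining Lemmas~\ref{lem:dp} and~\ref{lem:iterate} with Propositions~\ref{prop:reversal} and~\ref{prop:balance} gives our first main result.

\begin{theorem}
\label{thm:number}
We have $M^*(2)=2$ and $M^*(3)=4$. For all $K\geq3$,
\begin{align*}
K+1\leq M^*(K)\leq\min\big\{2^{K-1},\,CK\log K\big\}\enspace.
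\end{align*}
\end{theorem}

\paragraph{Risk of the rules} Theorem~\ref{thm:number} says nothing about accuracy. The next statement converts any bounded fair prediction into a guessing rule, at a small cost which is the same for every group.

\begin{proposition}
\label{prop:upper}
Let $f^\circ:\bbR^p\to[0,1]$ satisfy DP and let $L\geq1$ be an integer. There are an $M$-guess rule $f$ satisfying DP, with $M\leq CLK\log K$, and a number $\gamma\in[0,1/(3L^2)]$ such that
\begin{align*}
\risk_s(f)=\risk_s(f^\circ)+\gamma\qquad\text{for all }s\in[K]\enspace.
\end{align*}
In particular, $f$ satisfies EGWR whenever $f^\circ$ does.
\end{proposition}

\begin{proposition}
\label{prop:lower}
For all $K\geq2$ and $M\geq1$ there are a distribution with $0\leq f^*\leq1$ and a $[0,1]$-valued prediction $f^\circ$ satisfying DP and EGWR, such that every $M$-guess rule $f$ satisfying DP has
\begin{align*}
\risk(f)\geq\risk(f^\circ)+cK^2/M^2\enspace.
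\end{align*}
\end{proposition}

When $0\leq f^*\leq1$, clipping a prediction to $[0,1]$ preserves DP and does not increase its risk. Taking $L$ of order $M/(K\log K)$ in Proposition~\ref{prop:upper} then gives our second main result.

\begin{theorem}
\label{thm:risk}
For all $K\geq2$ and $M\geq CK\log K$,
\begin{align*}
c\,\frac{K^2}{M^2}\;\leq\;\sup_{\Prob}\Big\{\inf_{\substack{f\text{ satisfies DP}\\ f\text{ is an $M$-guess rule}}}\risk(f)\;-\inf_{f\text{ satisfies DP}}\risk(f)\Big\}\;\leq\;C\,\frac{K^2\log^2K}{M^2}\enspace,
\end{align*}
where the supremum is over distributions with $K$ groups and $0\leq f^*\leq1$ which satisfy Assumption~\ref{ass}.
\end{theorem}

\section{Discussion and open questions}
\label{sec:discussion}

\citet{chzhen2020example} object to their own rule on the ground that it treats each person as a member of the group which that person resembles. Proposition~\ref{prop:reversal} shows that with three groups a fair rule of this kind may not exist at all. The failure cannot be blamed on a poor choice of guess, because the reversal~\eqref{eq:reversal} occurs for every fair prediction. It extends the two-person reversal of \citet{divol2024} to a chain of $K+1$ members of one group. Conversely, by Theorem~\ref{thm:number}, no distribution can force such a chain to be longer than $CK\log K$.

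Theorem~\ref{thm:risk} measures how far this style of rule is from optimal. When the groups are known, $K$ classes attain the best fair risk. When they are not, no fixed number of classes does so for all distributions, even for $K=2$. An excess risk $\varepsilon$ requires of order $K/\sqrt\varepsilon$ classes in the worst case, and $K\log K/\sqrt\varepsilon$ classes are enough. These bounds depend neither on the dimension $p$ nor on the group proportions.

Our upper bounds are existence statements for a known distribution. Their constants are inherited from the expander and we have not tried to make them small. The classes which they produce need not have any demographic meaning. Also, Proposition~\ref{prop:upper} preserves EGWR but does not create it: for $K\geq3$ we do not claim that a prediction satisfying DP and EGWR always exists.

We have not closed the logarithmic gap. In our proof the logarithm comes only from independent sampling, which needs of order $d\log d$ draws merely to meet all vertices of a simplex in $\bbR^d$. Is $M^*(K)=O(K)$? The first unknown value is $M^*(4)\in\{5,6,7,8\}$.

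\section{Conclusion}

Guessing the group and then applying an increasing map achieves Demographic Parity for two groups, and this is the largest number of groups for which it always does. The scheme is restored for $K$ groups by allowing $O(K\log K)$ guesses. With $M$ guesses it approaches the best fair risk at the rate $(K/M)^2$, up to logarithms, and it can do so without changing the differences between group-wise risks.

\section{Omitted proofs}
\label{sec:proofs}

We use three known results. The first concerns sampling with Lewis weights. It builds on \citet{talagrand1990} and \citet{cohen2015}.

\begin{theorem}[{\citealp[Theorem~5 of the arXiv version]{mai2021}}]
\label{thm:lewis}
Let $v_1,\ldots,v_N$ be non-zero vectors spanning $\bbR^d$, and put $\|\theta\|=\sum_i|\scalar{\theta}{v_i}|$. Let $\tau_i>0$ be their $\ell_1$ Lewis weights, that is, the solution of $\tau_i^2=v_i^\top A^{-1}v_i$ with $A=\sum_iv_iv_i^\top/\tau_i$. These weights sum to $d$; put $q_i=\tau_i/d$. Let $\varepsilon,\delta\in(0,1/2)$ and $n\geq Cd\varepsilon^{-2}\log(n/\delta)$. If $i_1,\ldots,i_n$ are independent with law $q$, then with probability at least $1-\delta$,
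\begin{align}
\label{eq:sample}
\Big|\frac1n\sum_{j=1}^n\frac{\scalar{\theta}{v_{i_j}}_+}{q_{i_j}}-\sum_{i=1}^N\scalar{\theta}{v_i}_+\Big|\leq\varepsilon\|\theta\|\qquad\text{for all }\theta\in\bbR^d\enspace.
\end{align}
\end{theorem}

We record a standard property of these weights. Put $|\theta|_A^2=\theta^\top A\theta$. The Cauchy--Schwarz inequality gives $|\scalar{\theta}{v_i}|\leq\tau_i|\theta|_A$. Hence $|\theta|_A^2=\sum_i\scalar{\theta}{v_i}^2/\tau_i\leq|\theta|_A\|\theta\|$, and therefore
\begin{align}
\label{eq:sensitivity}
|\scalar{\theta}{v_i}|/q_i\leq d\,\|\theta\|\enspace.
\end{align}

\begin{theorem}[{\citealp{bourgain2013}; see also \citealp[Section~1.3.3]{boutonnet2017}}]
\label{thm:expander}
There are $\kappa\in(0,1]$ and a finite family $\Psi$ of continuous, strictly increasing maps from subintervals of $[0,1]$ into $[0,1]$ such that $|\bigcup_{\psi\in\Psi}\psi(A)|\geq(1+\kappa)|A|$ for every measurable $A\subset[0,1]$ with $|A|\leq1/2$.
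\end{theorem}

We fix such a family once and for all, and write $D$ for its cardinality.

\begin{theorem}[\citealp{dww1951}]
\label{thm:dww}
Let $\mu$ be a non-atomic probability measure and $\varphi$ a $\mu$-integrable function with values in $\bbR^k$. Let $w_0,\ldots,w_L$ be non-negative measurable functions with sum $1$. There is a measurable partition $A_0,\ldots,A_L$ such that $\int_{A_l}\varphi\,d\mu=\int w_l\varphi\,d\mu$ for all $l$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
\emph{Part 1.} The laws of $(X,Z)$ in the different groups are mutually absolutely continuous. We may therefore work in group $K$, where $X$ is uniform. If the law $\nu$ of $Z$ has an atom, then~\eqref{eq:reversal} has positive probability with all the $Z_j$ equal. So assume that $\nu$ has no atoms.

Put $a_i(t)=\Prob(X\in I_i\mid Z=t)$, so that $\int a_i\,d\nu=1/(K+2)$. By DP, for $\nu$-almost every $t$ we have $\sum_ia_i(t)w_s(i)=0$ for all $s$. The equations with $s\geq3$ give $a_i=(a_1+\cdots+a_5)/5$ for $i\geq6$. Since the $a_i$ sum to one, $a_1+\cdots+a_5>0$, and $a_i>0$ for all $i\geq6$. The equations with $s=1,2$ say that $\sum_{i\leq5}a_iv_i=0$, where
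\begin{align*}
v_1=(1,2),\quad v_2=(-2,1),\quad v_3=(2,0),\quad v_4=(-2,-1),\quad v_5=(1,-2)\enspace.
\end{align*}
Call $\{i\leq5:a_i(t)>0\}$ the \emph{pattern} of $t$, and write $123$ for $\{1,2,3\}$ and so on. A pattern \emph{occurs} if it is the pattern of a set of positive $\nu$-measure. Every $i\leq5$ belongs to a pattern which occurs.

It is enough to find sets $E_1<E_2<E_3<E_4$ of positive $\nu$-measure and indices $5\geq i_1>i_2>i_3>i_4$ with $a_{i_j}>0$ on $E_j$. Indeed, split $E_1$ into $K-2$ consecutive parts of positive measure and give them the indices $K+2,\ldots,6,i_1$. We obtain $K+1$ increasing sets $E$ carrying decreasing indices $i$. Each event $\{X\in I_i,\,Z\in E\}$ has positive probability, which yields~\eqref{eq:reversal}.

If a pattern with at least four elements occurs, split the corresponding set into four consecutive parts and we are done. Suppose that none does. The vectors indexed by $123$, $124$, $245$, $345$, $135$ have positive inner products with $(1,3)$, $(-1,1)$, $(-1,-1)$, $(1,-3)$, $(1,0)$ respectively. No occurring pattern is therefore contained in one of these five triples. As they cover all pairs, the only patterns left are
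\begin{align*}
125,\qquad145,\qquad134,\qquad234,\qquad235\enspace.
\end{align*}
The two equations read $2(a_1-a_5)=a_4-a_2$ and $2a_3=2(a_2+a_4)-(a_1+a_5)$. For the last three patterns $a_1a_5=0$, so $a_1+a_5\leq(a_2+a_4)/2$ and $4a_3\geq3(a_2+a_4)$. This inequality fails on average, since all the $a_i$ have the same integral. Hence $125$ or $145$ occurs.

We claim that both patterns of some row of the following table occur.
\begin{center}
\begin{tabular}{cccc}
\toprule
$J$&$J'$&indices if $J$ comes first&indices if $J'$ comes first\\
\midrule
$125$&$134$&$5\mid4,3,1$&$4,3\mid2,1$\\
$125$&$234$&$5\mid4,3,2$&$4,3\mid2,1$\\
$145$&$234$&$5,4\mid3,2$&$4,3,2\mid1$\\
$145$&$235$&$5,4\mid3,2$&$5,3,2\mid1$\\
\bottomrule
\end{tabular}
\end{center}
If $125$ occurs but $134$ and $234$ do not, then the indices $3$ and $4$ force $235$ and $145$ to occur. If $145$ occurs but $234$ and $235$ do not, then the indices $3$ and $2$ force $134$ and $125$ to occur. This proves the claim.

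Since $\nu$ has no atoms, the two sets carrying the patterns $J$ and $J'$ have subsets of positive measure of which one precedes the other. For either order, the table lists four decreasing indices. Those before the bar belong to the earlier pattern, and those after it to the later one. Splitting the two subsets accordingly gives $E_1,\ldots,E_4$.

\emph{Part 2.} For a $K$-guess rule the event~\eqref{eq:reversal} has probability zero, because two of the $K+1$ individuals share a class. Suppose that the outputs $Z^{(n)}$ of a sequence of such rules have unfairness tending to zero. We again work in group $K$. Each $Z^{(n)}$ is non-atomic, so after composing with its distribution function we may take it uniform on $[0,1]$. Along a subsequence, $(X,Z^{(n)})$ converges in law to a pair $(X,Z)$ with uniform marginals. The conditional law of $Z$ given $X$ defines a randomized prediction.

As the marginals have no atoms, the rectangles $I_i\times[0,t]$ have negligible boundaries for the limit law. So does the event~\eqref{eq:reversal} for its $(K+1)$-fold product. Hence $Z$ satisfies DP and gives probability zero to~\eqref{eq:reversal}. This contradicts Part~1.
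\end{proof}

We prove Proposition~\ref{prop:balance} first for step functions.

\begin{lemma}
\label{lem:step}
Let $v:[0,1]\to\bbR^d$ be a step function with $\int_0^1v=0$. Then~\eqref{eq:balance} holds for some $T:[0,1]\to[0,1]$ with at most $Cd\log(2d)$ strictly increasing pieces.
\end{lemma}

\begin{proof}
On $\{v=0\}$ we put $T(u)=u$, which uses one piece. Let $I_1<\cdots<I_N$ be the remaining intervals on which $v$ is constant, and put $v_i=\int_{I_i}v$. Then $\sum_iv_i=0$. Decreasing $d$ if necessary, assume that the $v_i$ span $\bbR^d$. We use the notation of Theorem~\ref{thm:lewis} and write $\bar v_i=v_i/q_i$. Note that $\sum_i\scalar{\theta}{v_i}_+=\|\theta\|/2$. Take
\begin{align*}
\varepsilon=\frac{\kappa}{48D}\enspace,\qquad\delta=\frac{\varepsilon}{d}\enspace.
\end{align*}
Since $\varepsilon$ is an absolute constant, Theorem~\ref{thm:lewis} applies with some $n\leq Cd\log(2d)$.

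\emph{Step 1: the tracks.} Let $\iota:[0,1)\to[N]$ be the quantile function of $q$, and let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[0,1)$. For each fixed $z$, the indices $\iota(z+\xi_j\bmod1)$ are independent with law $q$. Let $\Gamma$ be the set of $z\in[0,1)$ for which they satisfy~\eqref{eq:sample}. By Fubini's theorem, we can fix the $\xi_j$ so that $|\Gamma|=1-\beta$ with $\beta\leq\delta$. The set $\Gamma$ is a finite union of intervals. Let $\rho$ be the quantile function of the uniform law on $\Gamma$, and put
\begin{align*}
\iota_j(t)=\iota\big(\rho(t)+\xi_j\bmod1\big)\enspace,\qquad j\in[n]\enspace.
\end{align*}
Here and below we ignore finitely many values of $t$. The indices $\iota_1(t),\ldots,\iota_n(t)$ then satisfy~\eqref{eq:sample} for every $t\in[0,1]$.

We have $q_i=\frac1n\sum_j|\{z:\iota(z+\xi_j\bmod1)=i\}|$. The points $z\notin\Gamma$ contribute to this formula a measure of mass $\beta$ on $[N]$. Let $\iota_0$ be the quantile function of that measure after normalization, or any constant if $\beta=0$. Then, for all reals $H_1,\ldots,H_N$,
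\begin{align}
\label{eq:mass}
\sum_iq_iH_i=\int_0^1\Big(\frac{1-\beta}{n}\sum_{j=1}^nH_{\iota_j(t)}+\beta H_{\iota_0(t)}\Big)dt\enspace.
\end{align}

A \emph{track} is a non-decreasing map from a subinterval of $[0,1]$ to $[N]$. The map $\iota_0$ is a track. For $j\in[n]$ and $\psi\in\Psi$, each of the maps $\iota_j$ and $\iota_j\circ\psi$ consists of at most two tracks. This gives at most $1+2n(D+1)$ tracks in all. Partition $[0,1]$ into finitely many intervals $E_1<E_2<\cdots$ on each of which every track is constant or undefined. Say that $k$ \emph{sees} $i$ if some track equals $i$ on $E_k$. By~\eqref{eq:mass}, every $i$ is seen by some $k$.

\emph{Step 2: exact cancellation.} We claim that there are numbers $a_{ik}\geq0$, equal to zero unless $k$ sees $i$, such that
\begin{align}
\label{eq:plan}
\sum_ka_{ik}=1\quad\text{for all }i\enspace,\qquad\qquad\sum_ia_{ik}v_i=0\quad\text{for all }k\enspace.
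\end{align}
As $a$ ranges over the arrays satisfying all conditions but the last, the families $(\sum_ia_{ik}v_i)_k$ form a compact convex set. It contains the origin iff its support function is non-negative. We must therefore show that, for all vectors $\theta_k\in\bbR^d$,
\begin{align}
\label{eq:dual}
\sum_iq_iH_i\geq0\enspace,\qquad\text{where }H_i=\max_{k\text{ sees }i}\scalar{\theta_k}{\bar v_i}\enspace.
\end{align}
Put $\theta(t)=\theta_k$ on $E_k$. Subtracting one vector from all the $\theta_k$ does not change $\sum_iq_iH_i$, because $\sum_iv_i=0$. So assume that $\int_0^1\theta=0$. Define
\begin{align*}
G(t)=\max_{\psi\in\Psi\,:\,t\in\ran\psi}\big\|\theta(\psi^{-1}(t))-\theta(t)\big\|\enspace,
\end{align*}
with $G(t)=0$ if there is no such $\psi$.

We first compare $G$ with $\|\theta\|$. Let $A\subset[0,1]$ be measurable. Theorem~\ref{thm:expander}, applied to the smaller of $A$ and its complement, gives
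\begin{align*}
\kappa\,|A|\,(1-|A|)\leq\sum_{\psi\in\Psi}\int_{\ran\psi}\big|\ind_A\circ\psi^{-1}-\ind_A\big|\enspace.
\end{align*}
Let $g$ be a real step function with mean zero. Taking $A=\{g>r\}$ and integrating over $r$, we get
\begin{align*}
\int_0^1|g|\leq\iint|g(t)-g(t')|\,dt\,dt'\leq\frac2\kappa\sum_{\psi\in\Psi}\int_{\ran\psi}\big|g\circ\psi^{-1}-g\big|\enspace.
\end{align*}
Summing over the functions $g=\scalar{\theta(\cdot)}{v_i}$ yields
\begin{align}
\label{eq:poincare}
\int_0^1\|\theta(t)\|\,dt\leq\frac{2D}{\kappa}\int_0^1G(t)\,dt\enspace.
\end{align}

Now let $j\in[n]$. The index $\iota_j(t)$ is seen at time $t$, so $H_{\iota_j(t)}\geq\scalar{\theta(t)}{\bar v_{\iota_j(t)}}$. If $t\in\ran\psi$, it is also seen at time $\psi^{-1}(t)$, through $\iota_j\circ\psi$. In that case
\begin{align*}
H_{\iota_j(t)}\geq\scalar{\theta(t)}{\bar v_{\iota_j(t)}}+\scalar{\theta(\psi^{-1}(t))-\theta(t)}{\bar v_{\iota_j(t)}}_+\enspace.
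\end{align*}
Choose $\psi$ attaining $G(t)$ and average over $j$. We apply~\eqref{eq:sample} to $\pm\theta(t)$ for the first term and to $\theta(\psi^{-1}(t))-\theta(t)$ for the second. For every $t$ this gives
\begin{align*}
\frac1n\sum_{j=1}^nH_{\iota_j(t)}\geq-2\varepsilon\|\theta(t)\|+\big(\tfrac12-\varepsilon\big)G(t)\enspace.
\end{align*}
Moreover, $H_{\iota_0(t)}\geq-d\|\theta(t)\|$ by~\eqref{eq:sensitivity}. We insert both bounds into~\eqref{eq:mass} and use $\beta d\leq\varepsilon\leq1/4$ and~\eqref{eq:poincare}:
\begin{align*}
\sum_iq_iH_i\geq\frac18\int_0^1G-3\varepsilon\int_0^1\|\theta\|\geq\Big(\frac{\kappa}{16D}-3\varepsilon\Big)\int_0^1\|\theta\|=0\enspace.
\end{align*}
This proves~\eqref{eq:dual}, and hence~\eqref{eq:plan}.

\emph{Step 3: the map.} Cut $I_i$ into consecutive intervals $I_{i1},I_{i2},\ldots$ of lengths $a_{ik}|I_i|$. Whenever $a_{ik}>0$, let $T$ map $I_{ik}$ affinely and increasingly onto $E_k$. For a Borel set $B\subset E_k$,
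\begin{align*}
\int_{\{T\in B\}}v=\frac{|B|}{|E_k|}\sum_ia_{ik}v_i=0\enspace,
\end{align*}
so~\eqref{eq:balance} holds. Assign each such $I_{ik}$ to one track which equals $i$ on $E_k$. Two distinct intervals $I_{ik}$ and $I_{i'k'}$ assigned to the same track have $k\neq k'$. If $k<k'$, then $i\leq i'$, and so $I_{ik}<I_{i'k'}$. Thus $T$ is strictly increasing on the union of the intervals assigned to any one track. The number of pieces is at most $2+2n(D+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
We approximate $v$ by a step function and cancel the error with a reserve set aside in advance. This is in the spirit of the absorbing method in combinatorics \citep{rodl2006}.

\emph{Step 1: the reserve.} If $v=0$ almost everywhere, one piece suffices. Otherwise, decreasing $d$, assume that the essential range of $v$ spans $\bbR^d$. The convex cone which it generates is then all of $\bbR^d$. If not, some $\theta\neq0$ would satisfy $\scalar{\theta}{v}\geq0$ almost everywhere, and hence $\scalar{\theta}{v}=0$ almost everywhere because $\int v=0$.

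Choose a basis $z_1,\ldots,z_d$ in the essential range. By Carath\'eodory's theorem, $-\sum_{j\leq d}z_j$ is a positive combination of at most $d$ points of the essential range. After merging repeated points and rescaling, we obtain distinct points $z_1,\ldots,z_m$ of the essential range, with $m\leq2d$, and numbers $\lambda_j\geq1$ such that $\sum_j\lambda_jz_j=0$. Let $|\cdot|_1$ be the $\ell_1$ norm in the basis $z_1,\ldots,z_d$. Choose $0<\eta\leq1/(8\sum_j\lambda_j)$ so small that the sets $B_j=\{|v-z_j|_1\leq\eta\}$ are disjoint. They have positive measure.

Put $b_j(u)=|B_j\cap[0,u]|$. Outside a null set, $b_j$ is strictly increasing on $B_j$. For $0\leq y\leq|B_j|$, the set $B_j(y)=B_j\cap\{b_j\leq y\}$ has measure $y$. Hence
\begin{align*}
\int_{B_j(y)}v=yz_j+r_j(y)\enspace,
\end{align*}
where $r_j$ is $\eta$-Lipschitz and $r_j(0)=0$. Extend $r_j$ continuously to $\bbR$ by constants.

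For $\tau\in\bbR$ and $e\in\bbR^d$, consider the equation
\begin{align*}
w=-e-\sum_{j=1}^mr_j(\lambda_j\tau+w_j)
\end{align*}
in the unknown $w=\sum_{j\leq d}w_jz_j$, with the convention $w_j=0$ for $j>d$. The right-hand side is an $\eta$-contraction in $w$, so there is a unique solution. The numbers $y_j(\tau,e)=\lambda_j\tau+w_j$ satisfy $y_j(0,0)=0$ and
\begin{align}
\label{eq:absorb}
\sum_{j=1}^m\big(y_jz_j+r_j(y_j)\big)=-e\enspace.
\end{align}
The increments between two solutions satisfy $(1-\eta)|\Delta w|_1\leq|\Delta e|_1+|\Delta\tau|/8$, and so $|\Delta w|_1\leq2|\Delta e|_1+|\Delta\tau|/4$. Thus the $y_j$ are continuous, and
\begin{align}
\label{eq:increase}
\Delta\tau>0\ \text{ and }\ |\Delta e|_1\leq\Delta\tau/4\qquad\Longrightarrow\qquad\Delta y_j\geq\Delta\tau/4\ \text{ for all }j\enspace.
\end{align}
Fix $\tau_0>0$ so small that $y_j(\tau_0,0)\leq|B_j|$ for all $j$. Put $B_j'=B_j(y_j(\tau_0,0))$ and $B=\bigcup_jB_j'$. By~\eqref{eq:absorb}, $\int_Bv=0$.

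\emph{Step 2: absorbing the error.} The function $v\ind_{B^c}$ has mean zero. Choose a step function $\tilde v$ with mean zero such that $h=v\ind_{B^c}-\tilde v$ satisfies $\int|h|_1<\tau_0/4$. Let $T_0$ be the map given by Lemma~\ref{lem:step} for $\tilde v$. For $t\in[0,1]$, put
\begin{align*}
e(t)=\int_{\{T_0\leq t\}}v\ind_{B^c}=\int_{\{T_0\leq t\}}h\enspace,\qquad\quad\tau(t)=4\int_{\{T_0\leq t\}}|h|_1+t\Big(\tau_0-4\int_0^1|h|_1\Big)\enspace.
\end{align*}
Both functions are continuous, since the level sets of $T_0$ are null. The pair $(\tau(t),e(t))$ runs from $(0,0)$ to $(\tau_0,0)$, and its increments satisfy the hypothesis of~\eqref{eq:increase}. Therefore $\phi_j(t)=y_j(\tau(t),e(t))$ is an increasing homeomorphism from $[0,1]$ onto $[0,|B_j'|]$.

Define $T=T_0$ outside $B$ and $T=\phi_j^{-1}\circ b_j$ on $B_j'$. This adds at most $2d$ pieces. By~\eqref{eq:absorb}, for every $t\in[0,1]$,
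\begin{align*}
\int_{\{T\leq t\}}v=e(t)+\sum_{j=1}^m\int_{B_j(\phi_j(t))}v=0\enspace,
\end{align*}
which is~\eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We round $f^\circ$ to a grid without bias, and then break the ties by balancing.

For $l=0,\ldots,L$, put $w_l=(1-|Lf^\circ-l|)_+$. Then $\sum_lw_l=1$ and $\sum_l(l/L)w_l=f^\circ$. The measure $\mu_{\bsX}$ is non-atomic by Assumption~\ref{ass}. Apply Theorem~\ref{thm:dww} to it, with $\varphi=(\pi_s,f^*\pi_s)_{s\in[K]}$, and let $g=l/L$ on $A_l$. Since $f^\circ$ satisfies DP, the mass $\mu_{\bsX|s}(A_l)=\Exp_sw_l$ does not depend on $s$. Moreover, $\Exp_s[gf^*]=\Exp_s[f^\circ f^*]$. Consequently,
\begin{align*}
\risk_s(g)-\risk_s(f^\circ)=\Exp_s\big[g^2-(f^\circ)^2\big]=\Exp_s\sum_lw_l\,(l/L-f^\circ)^2\enspace.
\end{align*}
The last integrand is a function of $f^\circ$ with values in $[0,1/(4L^2)]$. In particular, its mean does not depend on $s$.

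For each $A_l$ of positive mass, apply Proposition~\ref{prop:balance} conditionally on $\bsX\in A_l$, with $U=f^*(\bsX)$ and $V=\varphi(\bsX)\in\bbR^{2K}$. We obtain a map $T_l$ with at most $CK\log K$ pieces, and we arrange that $T_l(U)$ is conditionally uniform on $[0,1]$. Put $W=T_l\circ f^*-1/2$ on $A_l$. For every bounded Borel function $\chi$,
\begin{align*}
\int_{A_l}\chi(W)\,\varphi\,d\mu_{\bsX}=\Big(\int_{-1/2}^{1/2}\chi\Big)\int_{A_l}\varphi\,d\mu_{\bsX}\enspace.
\end{align*}
The coordinates $\pi_s$ of $\varphi$ show that, in every group, $W$ is uniform on $[-1/2,1/2]$ and independent of $g$. The coordinates $f^*\pi_s$ show that $\Exp_s[Wf^*]=0$.

Hence $f=g+W/L$ satisfies DP, and $\risk_s(f)=\risk_s(g)+1/(12L^2)$ for all $s$. It is a guessing rule with at most $(L+1)\,CK\log K$ classes. The total increase of each group-wise risk is at most $1/(4L^2)+1/(12L^2)=1/(3L^2)$.
\end{proof}

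\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We build a problem in which a nearly optimal fair prediction decreases with $f^*$ on half of the population, and in which each output value must be shared by at least $K-1$ classes.

\emph{Step 1: the distribution.} Put
\begin{align*}
r=K-1\enspace,\qquad\varepsilon=\frac{r}{96M}\enspace,\qquad N=\lceil3/\varepsilon\rceil\enspace,\qquad h=\frac1{3N}\leq\frac\varepsilon9\enspace.
\end{align*}
Let $U$ be uniform on $\{1/N,2/N,\ldots,1\}$, let $\sigma$ be a uniform sign, and let $Z$ have density $|z|$ on $[-1,1]$, all three independent. Then $Z^2$ is uniform on $[0,1]$. Hence $J=\lceil2r|Z^2-1/2|\rceil$ is uniform on $[r]$, and $\Exp[Z^2\mid J]=1/2$. Set
\begin{align*}
Y=X=(1+2\sigma)U+hZ\enspace,
\end{align*}
so that $f^*(x)=x$ and Assumption~\ref{ass} holds. Distinct pairs $(\sigma,U)$ give values of $(1+2\sigma)U$ which are at least $3h$ apart. Therefore $U$, $\sigma$, $Z$ and $J$ are functions of $X$. Define the groups by $p_s=1/K$ and
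\begin{align*}
\pi_s=1+\frac14\Big(\ind\{J=s\}-\frac1r\Big)+\frac{\sigma U}{4r}\quad(s\in[r])\enspace,\qquad\quad\pi_K=1-\frac{\sigma U}{4}\enspace.
\end{align*}
These functions are positive, have mean one, and satisfy $\sum_sp_s\pi_s=1$. By Lemma~\ref{lem:dp}, a prediction $f=f(X)$ satisfies DP iff
\begin{align}
\label{eq:dplower}
\Exp[\sigma U\mid f]=0\qquad\text{and}\qquad\Prob(J=s\mid f)=1/r\quad\text{for all }s\in[r]\enspace.
\end{align}
In particular, $f^\circ=U$ satisfies DP. Its squared error $4U^2+4h\sigma UZ+h^2Z^2$ is uncorrelated with $\sigma U$ and with each $\ind\{J=s\}$. So $f^\circ$ also satisfies EGWR.

\emph{Step 2: distance to $f^\circ$.} Let $f$ be an $M$-guess rule with finite risk which satisfies DP, and let $\cX_1,\ldots,\cX_M$ be its classes. Consider
\begin{align*}
\mathcal{G}=\{\sigma=-1,\ |f-U|\leq\varepsilon\}\enspace,\qquad\Lambda_k=[2k\varepsilon,2(k+1)\varepsilon)\quad(k\in\mathbb{Z})\enspace.
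\end{align*}
On $\mathcal{G}$ we have $X=-U+hZ$. If $x<x'$ both lie in $\mathcal{G}\cap\cX_m$, then $U(x)\geq U(x')$, and so $0<f(x')-f(x)\leq2\varepsilon$. Hence $f(\mathcal{G}\cap\cX_m)$ meets at most two of the cells $\Lambda_k$. Let $M_k$ be the number of $m$ for which it meets $\Lambda_k$. Then $\sum_kM_k\leq2M$.

On $\cX_m$ the value of $f$ determines $X$, so there $J=j_m(f)$ for some Borel map $j_m:\bbR\to[r]$. By~\eqref{eq:dplower},
\begin{align*}
\Prob(X\in\cX_m,\,f\in\Lambda_k)\leq\Prob(J=j_m(f),\,f\in\Lambda_k)=\Prob(f\in\Lambda_k)/r\enspace.
\end{align*}
Thus $g_k=\Prob(\mathcal{G},\,f\in\Lambda_k)$ is at most $M_k\Prob(f\in\Lambda_k)/r$. The event defining $g_k$ also confines $U$ to an interval of length $4\varepsilon$, so $g_k\leq(4\varepsilon+1/N)/2\leq3\varepsilon$. We take the geometric mean of the two bounds and apply the Cauchy--Schwarz inequality:
\begin{align*}
\Prob(\mathcal{G})=\sum_kg_k\leq\sum_k\sqrt{3\varepsilon M_k\Prob(f\in\Lambda_k)/r}\leq\sqrt{6\varepsilon M/r}=\frac14\enspace.
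\end{align*}
Since $\Prob(\sigma=-1)=1/2$, we get $\Prob(|f-U|>\varepsilon)\geq1/4$. Therefore $\Delta=(\Exp(f-U)^2)^{1/2}$ is at least $\varepsilon/2$.

\emph{Step 3: the excess risk.} By~\eqref{eq:dplower} and the symmetry of $\sigma$, we have $\Exp[(f-U)\sigma U]=0$. Hence
\begin{align*}
\risk(f)-\risk(f^\circ)=\Delta^2-2\Exp\big[(f-U)(2\sigma U+hZ)\big]\geq\Delta^2-2h\Delta\geq\frac{\Delta^2}{2}\geq\frac{\varepsilon^2}{8}\enspace.
\end{align*}
Finally, apply $y\mapsto(y+2)/6$ to the target and to all predictions. This brings $f^*$ and $f^\circ$ into $[0,1]$ and divides all risks by $36$. It preserves DP, EGWR and the number of guesses. Since $r\geq K/2$, the proposition follows.
\end{proof}

\end{document}
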